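# Recourse-based SQP with Block Quasi-Newton Updates: Local Superlinear Rates Independent of the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential quadratic programming (SQP) for $T$-stage stochastic nonlinear programs on finite scenario trees, with unit steps and one quasi-Newton matrix per node. We assume Lipschitz second derivatives, a uniform constraint qualification at every node, and a Lagrangian Hessian that is positive definite on the null space of the equality constraints. Near a solution, we show that $k$ iterations reduce the error in every scenario by a factor $(C\delta/\sqrt{\ell_T(k)})^k$. Here $\delta$ bounds the initial Frobenius error of each Hessian block and need not be small, and $\ell_T(k)$ grows at least like the $(T-1)$-fold iterated logarithm. For fixed $T$, neither $C$ nor the radius of convergence depends on the number of scenarios, their probabilities or the dimensions.

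The bound holds for the block BFGS update of Kulkarni and Shanbhag when the Hessian blocks are positive definite. An example shows that their superlinear convergence theorem can fail otherwise. For indefinite blocks we give another update, which needs a bound on the problem constants but no second derivatives, and which attains the same rate with strictly convex block-diagonal quadratic programs. Finally, if $\delta\le 1/2$ and the dimension may grow with $k$, no deterministic first-order method improves the rate except in the constant $C$.

## 1 Introduction

The subject of this paper is the speed of quasi-Newton SQP methods on stochastic programs with many scenarios. Let $\Omega$ be a finite set whose points have positive probability. Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration with $\mathcal F_1$ trivial and $\mathcal F_T=2^\Omega$. The atoms of $\mathcal F_t$ are the stage-$t$ nodes of a scenario tree, and the integer $S$ bounds the number of children of a node. We consider

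$$
\begin{array}{lll}
\text{MSNLP}\quad&\underset{z}{\text{minimize}}&\mathbb E\sum_{t=1}^T f_t(z_t)\\[2pt]
&\text{subject to}&a_t(z_{t-1})+d_t(z_t)=0,\quad z_t\ge0,\qquad t=1,\dots,T,
\end{array}
$$

where $a_1=0$. The decision $z_t$ and the functions $f_t,a_t,d_t$ are *adapted*, meaning that they depend only on the stage-$t$ node.

For $T=2$, Kulkarni and Shanbhag [14] proposed an SQP method that applies BFGS separately to each node. Its quadratic programs (QPs) are convex stochastic programs and can be solved by Benders decomposition. Their Theorem 3.8 asserts superlinear convergence, without a rate. It leaves open whether the onset of fast convergence is delayed as scenarios are added.

The answer is expressed through the functions

$$
\varphi(x)=\max\{1+\ln x,\ x/S\},\qquad \ell_1(x)=x,\qquad \ell_T=\ell_{T-1}\circ\varphi\qquad(x\ge1). \tag{1}
$$

We make three contributions.

**1. A rate that is uniform over scenario trees.** Suppose that the smoothness and regularity conditions of Assumption 2.1 hold and that the blocks of the Lagrangian Hessian are positive definite. Take uniformly positive definite, bounded initial matrices, each within Frobenius distance $\delta$ of its block. With unit steps and a start near the solution $z^*$, the update of [14] gives

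$$
\|z^k-z^*\|_\infty\le\Big(\frac{C\delta}{\sqrt{\ell_T(k)}}\Big)^k\|z^0-z^*\|_\infty , \tag{2}
$$

where the norm is the maximum over scenarios (Theorem 3.6). For two stages the factor is at most $(C^2\delta^2/(1+\ln k))^{k/2}$, however many scenarios there are. Strict complementarity is not needed. On each fixed tree the convergence is also Q-superlinear.

**2. Indefinite blocks.**

- (i) Example 2.2 satisfies the hypotheses of [14, Theorem 3.8] and has positive curvature in every block at every step, but it converges only linearly. That theorem therefore needs an extra hypothesis or a different update.
- (ii) We give an update for which (2) holds without definiteness of the blocks. It requires an upper bound on the constants in Assumption 2.1. It uses one gradient evaluation per node and iteration, and its QPs can be written in the strictly convex block-diagonal form that Benders decomposition requires.

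**3. A matching lower bound.** For all $T$, $S$, $k$ and $\delta\le1/2$, every deterministic method that makes $k$ rounds of first-order evaluations satisfies the reverse of (2), with another constant, on some convex quadratic instance (Theorem 4.1). The dimension of the instance grows with $k$. Thus $\ell_T$ is the correct function for dimension-free bounds, and on wide trees each additional stage costs one more logarithm.

The local theory of quasi-Newton methods goes back to Broyden, Dennis and Moré [5]. Bonnans [4] treated SQP without strict complementarity. Griewank and Toint [6] proved asymptotic superlinear convergence of partitioned updates for a fixed number of elements, and Kelley and Sachs [13] studied pointwise updates in optimal control. Block updates were used in SQP by Bock and Plitt [3], and on trees, within an interior-point method, by Hübner, Schmidt and Steinbach [9]. Janka et al. [10] observed that block BFGS can perform poorly on indefinite blocks, and used SR1 updates instead. Hespanhol and Quirynen [8] proved asymptotic superlinear convergence for blockwise updates when the steps are uniformly linearly independent.

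The closest quantitative results are those of Rodomanov and Nesterov [18] and of Jin and Mokhtari [12]. They give bounds of the form $(C/k)^{k/2}$ for unconstrained problems and a single matrix, which corresponds to $T=1$ in (2). If one sums their potentials over the blocks of a two-stage problem, $C$ becomes proportional to $|\Omega|$. The resulting bound says nothing until $k$ is of order $|\Omega|$. Faster, dimension-dependent rates are known for finite sums with a common variable, using greedy updates that access the Hessian [15]. We know of no earlier scenario-independent superlinear bound for the update of [14], nor of an iterated-logarithm rate or lower bound in this setting. The main new tool is Lemma 3.5.

Section 2 presents the method and the two updates. Section 3 proves the rate, Section 4 proves the lower bound, and Section 5 concludes.

## 2 An SQP framework on scenario trees

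### 2.1 Notation and assumptions

**Norms.** For an adapted process $v=(v_1,\dots,v_T)$, let $|v|=(\sum_t|v_t|^2)^{1/2}$. This is a random variable, and $\|v\|_\infty$ is its maximum. Inequalities between random variables hold at every $\omega$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Averaging.** Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mathcal A=\sum_{t=1}^T\mathbb E_t$. The operator $\mathbb E_T$ is the identity and $\mathbb E_s\mathbb E_t=\mathbb E_{\min(s,t)}$. Hence every random variable $g\ge0$ satisfies

$$
g\le\mathcal Ag\le T\|g\|_\infty,\qquad \mathcal A\mathcal Ag\le2T\mathcal Ag. \tag{3}
$$

**Jacobians and Hessians.** Terms involving stage $0$ or $T+1$ are zero. Put

$$
c_t(z)=a_t(z_{t-1})+d_t(z_t),\qquad A_t=a_t'(z_{t-1}),\qquad B_t=d_t'(z_t),
$$
$$
L_t(z_t;\lambda)=f_t(z_t)-\lambda_t^\top d_t(z_t)-\mathbb E_t[\lambda_{t+1}^\top a_{t+1}(z_t)].
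$$

We fix a KKT point $w^*=(z^*,\lambda^*,\mu^*)$. Thus $c_t(z^*)=0$, $\nabla L_t(z_t^*;\lambda^*)=\mu_t^*$ and $0\le z_t^*\perp\mu_t^*\ge0$. As in [14], multipliers are scaled by the node probabilities. The *Hessian blocks* are $W_t=\nabla^2L_t(z_t^*;\lambda^*)$, and $A_t^*,B_t^*$ are the Jacobians at $z^*$.

**Coercivity.** The *null space* of $(A,B)$ consists of the adapted $v$ with $A_tv_{t-1}+B_tv_t=0$ for all $t$. An adapted process $G$ of symmetric matrices is *$\gamma$-coercive* for $(A,B)$ if $\mathbb E\sum_tv_t^\top G_tv_t\ge\gamma\,\mathbb E|v|^2$ on this null space. We say "at $z$" when $(A,B)$ are the Jacobians at $z$.

**Assumption 2.1** *There is $\kappa\ge1$ with the following properties.*

- (a) *On the unit ball about $z_t^*$, the functions $f_t,d_t,a_{t+1}$ are twice differentiable. Their second derivatives are bounded by $\kappa$ and are $\kappa$-Lipschitz in operator norm. The first derivatives of $d_t$ and $a_{t+1}$ are bounded by $\kappa$ there, and $|\lambda_t^*|\le\kappa$.*
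- (b) *Let $I_t=\{i:(z_t^*)_i<1/\kappa\}$. Let $C_t$ be $B_t^*$ with the rows of the identity indexed by $I_t$ appended. Then $C_tC_t^\top\succeq\kappa^{-2}I$ at every node.*
- (c) *$W$ is $\kappa^{-1}$-coercive at $z^*$.*

Remark 3.7 discusses weaker forms of (b) and (c). Set $\beta=3\kappa^2$ and $\gamma=1/(4\kappa)$, so that $\|W_t\|\le\beta$.

There is $\varepsilon_0=\varepsilon_0(\kappa,T)\in(0,1)$ such that, for the Jacobians at any $z$ with $\|z-z^*\|_\infty\le\varepsilon_0$,

$$
C_tC_t^\top\succeq(2\kappa)^{-2}I\quad\text{and}\quad W\text{ is }3\gamma\text{-coercive}. \tag{4}
$$

The first claim follows by perturbing singular values. For the second, take $v$ in the null space at $z$. Define $u_t$ successively as the least-norm solution of $A_t^*u_{t-1}+B_t^*u_t=A_t^*v_{t-1}+B_t^*v_t$. The right side has norm at most $2\kappa\varepsilon_0|v|$, so $|u|\le K(\kappa,T)\varepsilon_0|v|$. Now apply (c) to $v-u$.

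### 2.2 The method and the block BFGS update

The QP approximation at $z$, with symmetric blocks $G_t$, is

$$
\begin{array}{lll}
\text{QP}(z,G)\quad&\underset{s}{\text{minimize}}&\mathbb E\sum_t\big(\nabla f_t(z_t)^\top s_t+\tfrac12s_t^\top G_ts_t\big)\\[2pt]
&\text{subject to}&c_t(z)+A_ts_{t-1}+B_ts_t=0,\quad z_t+s_t\ge0.
\end{array}
$$

---

**Algorithm 1:** Block quasi-Newton SQP

Choose $z^0$, initial matrices $G^{\rm in}$ and an update rule. The rule produces $G^0$ from $G^{\rm in}$. For $k=0,1,\dots$:

1. Solve QP$(z^k,G^k)$ for the step $s^k$ and the multipliers $\lambda^{k+1},\mu^{k+1}$.
2. Set $z^{k+1}=z^k+s^k$ and $w^{k+1}=(z^{k+1},\lambda^{k+1},\mu^{k+1})$.
3. Set $r_t^k=\nabla L_t(z_t^{k+1};\lambda^{k+1})-\nabla L_t(z_t^k;\lambda^{k+1})$.
4. Obtain $G^{k+1}$ from the update rule.

---

**Rule B** is the update of [14]. Take $G^0=G^{\rm in}$. At every node with $r^\top s>0$, replace $G$ by

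$$
G+\frac{rr^\top}{r^\top s}-\frac{Gss^\top G}{s^\top Gs}.
$$

Leave the other nodes unchanged.

The proof of [14, Theorem 3.8] applies the unconstrained BFGS theorem to each block. That theorem requires a positive definite Hessian. The next example shows that positive curvature along the steps is no substitute.

**Example 2.2** Take $T=2$ and six equally likely scenarios $\omega=0,\dots,5$. Let $W_\omega$ be $\operatorname{diag}(15,-1)$ rotated through the angle $\omega\pi/6$, and consider

$$
\text{minimize}\quad\tfrac12\cdot\tfrac{397}{14}|x|^2+\tfrac12\mathbb E[y_\omega^\top W_\omega y_\omega]\quad\text{subject to}\quad y_\omega=x\in\mathbb R^2 .
$$

We impose lower bounds of $-1$ on all variables. These become nonnegativity constraints after a translation, and they stay inactive when $x^0$ is small. Since $\mathbb EW_\omega=7I$, the objective equals $\frac m2|x|^2$ on the feasible set, with $m=495/14$. Assumptions 3.1 and 3.2 of [14] therefore hold. We start at a feasible point with the exact first-stage block, which Rule B preserves.

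For the unit vector $u$ at angle $\psi$ (taken modulo $\pi$), let $\nu$ be a unit normal, and put

$$
q_\omega(\psi)=u^\top W_\omega u=7+8\cos(2\psi-\omega\pi/3).
$$

Suppose that all $q_\omega(\psi)$ are positive. A symmetric $G_\omega$ with $G_\omega u=W_\omega u$ and determinant $D_\omega$ has the form

$$
G_\omega=W_\omega+b_\omega\nu\nu^\top,\qquad b_\omega=(15+D_\omega)/q_\omega(\psi).
$$

It is positive definite exactly when $D_\omega>0$. With these blocks the next iterate is $x^+=\tau\nu\nu^\top x$, where $\tau=\mathbb Eb_\omega/(m+\mathbb Eb_\omega)$.

Let $\alpha\in(0,\pi/2)$ be the counterclockwise angle from the line of $\nu$ to the line of $x$. In the positively oriented frame $(\nu,u)$, the step is parallel to $((1-\tau)\cos\alpha,\sin\alpha)$. The BFGS update satisfies $G^+s=r$ and $\det G^+=\det G\cdot r^\top s/s^\top Gs$. Provided all $q_\omega(\psi^+)>0$, the new blocks therefore have the same form, with

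$$
\tan\alpha^+=(1-\tau)\cot\alpha,\qquad\psi^+=\psi-\alpha^+,\qquad
D_\omega^+=\frac{q_\omega(\psi^+)}{q_\omega(\psi^+)+b_\omega\sin^2\alpha^+}\,D_\omega. \tag{5}
$$

When $\psi\in\pi/12+(\pi/6)\mathbb Z$, the numbers $q_\omega(\psi)$ take each of the positive values $7$ and $7\pm4\sqrt3$ twice. Thus $\mathbb E[1/q_\omega]=33/7$, and $D=0$ gives $\tau=2/3$. Hence the points with such $\psi$, with $\alpha=\pi/6$ and with $D=0$ form a cycle of period six for (5). Near this cycle the map is smooth and locally invertible.

Consider the sixth iterate of (5) at a point of the cycle. Its derivative is block triangular, and it acts on the $D$-coordinates by a diagonal matrix with entries in $(0,1)$. Projection onto the $D$-coordinates therefore annihilates the generalized eigenspaces for eigenvalues of modulus at least one. Consequently it maps the stable subspace onto $\mathbb R^6$.

The stable manifold theorem [19, Theorem III.7] applies at any fixed point of a smooth local diffeomorphism, hyperbolic or not. It gives a $C^1$ disc, tangent to the stable subspace, whose orbits stay near the fixed point and converge to it. Projection from this disc to the $D$-coordinates is a submersion at the fixed point. So the disc contains points arbitrarily close to the cycle with every $D_\omega>0$.

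Start Algorithm 1 from such a point. All matrices are positive definite, and $r^\top s/|s|^2$ is bounded below by a positive number in every block. Nevertheless,

$$
|x^{k+1}|/|x^k|=\tau_k\cos\alpha_k\longrightarrow1/\sqrt3 .
$$

The linesearch of [14] does not remove the example. On these feasible iterates, with slacks equal to the variables, its merit function is the objective. Since $G_\omega\succeq W_\omega$, the unit step passes the Armijo test for every parameter at most $1/2$. ■

### 2.3 A sparse update for indefinite blocks

We use the Riccati recursion on the tree (see, for example, [2]). Given adapted $G,A,B$, the *sweep* starts from $P_T=0$ and, for $t=T,\dots,1$, defines symmetric matrices by

$$
R_t=G_t+P_t,\qquad b^\top M_tb=\min\{v^\top R_tv:B_tv=b\},\qquad P_{t-1}=\mathbb E_{t-1}[A_t^\top M_tA_t]. \tag{6}
$$

Let $v_t$ be a vector at a stage-$t$ node $n$. Its *continuation* is the process $v$ defined on the descendants of $n$ by taking $v_\tau$ to be the minimizer in (6) for $b=-A_\tau v_{\tau-1}$. It is zero outside the subtree of $n$.

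**Lemma 2.3** *Let $G_\tau,A_\tau,B_\tau$ have norm at most $\chi$, and let $B_\tau B_\tau^\top\succeq\chi^{-2}I$, for all $\tau$. Suppose that $R_\tau\succeq\chi^{-1}I$ on $\ker B_\tau$ for all $\tau>t$. Then there is $K=K(\chi,T)$ such that:*

- (i) *$K$ bounds $P_t$ and, for $\tau>t$, both $M_\tau$ and the inverse of $\begin{pmatrix}R_\tau&-B_\tau^\top\\B_\tau&0\end{pmatrix}$.*
- (ii) *The continuation of $v_t$ from $n$ satisfies $|v|\le K|v_t|$ and $\mathbb E[\sum_\tau v_\tau^\top G_\tau v_\tau\mid n]=v_t^\top R_tv_t$.*

*If $G$ is $\chi^{-1}$-coercive, the condition on $R_\tau$ holds at every stage.*

**Proof:** Consider the system $Rv-B^\top\lambda=g$, $Bv=b$. Write $v=B^\dagger b+u$, with $B^\dagger$ the pseudoinverse and $u\in\ker B$. Then $|u|\le\chi(|g|+\|R\|\,|B^\dagger b|)$ and $\lambda=(B^\dagger)^\top(Rv-g)$. For $g=0$, the vector $v$ is the minimizer in (6) and $\lambda=Mb$. Backward induction gives (i), and hence the bound on $|v|$.

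The identity in (ii) follows by telescoping $\mathbb E_{\tau-1}[v_\tau^\top R_\tau v_\tau]=v_{\tau-1}^\top P_{\tau-1}v_{\tau-1}$. If $B_tv_t=0$, the continuation lies in the null space, so coercivity gives $v_t^\top R_tv_t\ge\chi^{-1}|v_t|^2$. Backward induction proves the last claim. ■

Let $\operatorname{clip}$ truncate the eigenvalues of a symmetric matrix to $[-\beta,\beta]$. This is the Frobenius projection onto a convex set containing $W_t$. It therefore does not increase the distance to $W_t$.

**Definition 2.4 (Rule P)** *To form $G^{k+1}$, apply Step 1 to $G^k$, and then Step 2 at $z^{k+1}$. To form $G^0$, apply Step 2 to $G^{\rm in}$ at $z^0$.*

1. *(Secant step.) At each node with $s\ne0$, put $p=r-Gs$ and replace $G$ by*
$$
\operatorname{clip}\Big(G+\frac{ps^\top+sp^\top}{|s|^2}-\frac{(p^\top s)\,ss^\top}{|s|^4}\Big).
$$
2. *(Repair.) Run the sweep on $G-\gamma I$. Before computing $M_t$, test whether $R_t\succeq\gamma I$ on $\ker B_t$. If this fails at a node $n$, take a unit vector $v_t\in\ker B_t$ with $v_t^\top R_tv_t<\gamma$, and let $v$ be its continuation. On the subtree of $n$, replace $G_\tau$ by*
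$$
\operatorname{clip}(G_\tau+\eta\,v_\tau v_\tau^\top),\qquad\eta=\gamma\Big/\mathbb E\Big[\sum_\tau|v_\tau|^4\,\Big|\,n\Big],
$$
*and restart the sweep. Stop when a sweep passes every test.*

Step 1 is Powell's symmetric Broyden update [17], followed by a spectral projection of the kind used in [11]. A repair is a relaxation step, in the sense of [1], for a linear inequality that the unknown $W$ satisfies. It requires no function evaluations. Lemma 3.4 shows that each node triggers a bounded number of repairs over the whole run.

The final sweep also makes the QP convex. The construction is the convexification of Verschueren et al. [20], written for a tree.

**Lemma 2.5** *Suppose that the sweep of Step 2 passes at $z$, and put $H_t=G_t+P_t-B_t^\top M_tB_t$. Then $H_t\succeq\gamma I$, and $G$ is $\gamma$-coercive at $z$. The solution of QP$(z,G)$ is unchanged if $G_t$ is replaced by $H_t$ and $\nabla f_t$ by $\nabla f_t+\mathbb E_t[A_{t+1}^\top M_{t+1}c_{t+1}]$. If the new QP has multipliers $(\tilde\lambda,\mu)$, the original one has multipliers $\lambda_t=\tilde\lambda_t+M_tB_ts_t$ and $\mu$.*

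**Proof:** By (6), $H_t-\gamma I=R_t-B_t^\top M_tB_t\succeq0$. Whenever $B_ts_t=-c_t-A_ts_{t-1}$ for all $t$, we have

$$
\mathbb E\sum_ts_t^\top G_ts_t=\mathbb E\sum_t\big(s_t^\top H_ts_t+2c_t^\top M_tA_ts_{t-1}+c_t^\top M_tc_t\big).
$$

So the two objectives differ by a constant on the feasible set. The same identity with $c=0$ gives coercivity. The multiplier formula follows by substitution in the stationarity conditions. ■

## 3 Convergence of the SQP method

The proof has three ingredients. First, errors pass between scenarios only through conditional expectations. Second, the Hessian errors along the steps are square summable in each scenario. Third, products of such errors and expectations decay at the rate in (2).

### 3.1 Stability of the QP approximations

For adapted data $q=(g,b)$ and adapted index sets $I_t$, consider the following system in $w=(y,\lambda,\mu)$:

$$
\begin{gathered}
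G_ty_t+g_t-B_t^\top\lambda_t-\mathbb E_t[A_{t+1}^\top\lambda_{t+1}]=\mu_t,\qquad A_ty_{t-1}+B_ty_t=b_t,\\
0\le(y_t)_i\perp(\mu_t)_i\ge0\quad(i\in I_t),\qquad(\mu_t)_i=0\quad(i\notin I_t).
\end{gathered} \tag{7}
$$

As before, $C_t$ is $B_t$ with the identity rows indexed by $I_t$ appended.

**Lemma 3.1** *Let $G_t,A_t,B_t$ have norm at most $\chi$, let $C_tC_t^\top\succeq\chi^{-2}I$, and let $G$ be $\chi^{-1}$-coercive. Then (7) has a unique solution $w(q)$, and*

$$
|w(q)-w(q')|\le K\,\mathcal A|q-q'|,\qquad K=K(\chi,T).
$$

**Proof:** System (7) is the KKT system of a QP. This QP is feasible, because $C_ty_t=(b_t-A_ty_{t-1},0)$ can be solved stage by stage. Its objective is strongly convex on the feasible set, so $y$ exists and is unique. The multipliers are unique by backward induction, since $C_t$ has full row rank.

We reduce to fixed active sets, as in Hager [7]. For adapted sets $J_t\subseteq I_t$, let $w^J(q)$ be the KKT point obtained by imposing $(y_t)_i=0$ for $i\in J_t$ and dropping the other bounds. It is linear in $q$. The sets $\{q:w(q)=w^J(q)\}$ are finitely many polyhedra that cover the data space. The segment from $q$ to $q'$ thus splits into finitely many pieces, each lying in one polyhedron. Their increments are nonnegative multiples of $q'-q$ with coefficients summing to one. It therefore suffices to prove $|w^J(q)|\le K\mathcal A|q|$.

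Append the rows indexed by $J_t$ to $B_t$, append zero rows to $A_t$ and $b_t$, and absorb $\mu$ into $\lambda$. The null space shrinks, so Lemma 2.3 applies at all stages, with $\chi+1$ in place of $\chi$. We claim that

$$
-\mathbb E_t[A_{t+1}^\top\lambda_{t+1}]=P_ty_t+h_t\quad\text{with}\quad|h_t|\le K\,\mathbb E_t|q|.
$$

This is trivial for $t=T$. If it holds at stage $t$, then

$$
R_ty_t-B_t^\top\lambda_t=-g_t-h_t,\qquad B_ty_t=b_t-A_ty_{t-1}.
$$

Adaptedness gives $|g_t|,|b_t|\le\mathbb E_t|q|$. By Lemma 2.3(i), with a larger $K$,

$$
|\lambda_t+M_tA_ty_{t-1}|\le K\mathbb E_t|q|,\qquad|y_t|+|\lambda_t|\le K(|y_{t-1}|+\mathbb E_t|q|).
$$

The first inequality gives the claim at stage $t-1$. Applying the second for $t=1,\dots,T$ proves the lemma. ■

**Lemma 3.2** *Let Assumption 2.1 hold. For each $\chi$ there are $K$ and $\varepsilon_1\in(0,\varepsilon_0]$, depending only on $\kappa,T,\chi$, with the following property. Let $\Delta=z-z^*$ satisfy $\|\Delta\|_\infty\le\varepsilon_1$. Let $\|G_t\|\le\chi$, and let $G$ be $\chi^{-1}$-coercive at $z$. Then QP$(z,G)$ has a unique step $s$ and unique multipliers $\lambda,\mu$, and $w^+=(z+s,\lambda,\mu)$ satisfies*

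$$
|s|\le K\mathcal A|\Delta|,\qquad|w^+-w^*|\le K\mathcal A\big(|(G-W)s|+|\Delta|^2\big). \tag{8}
$$

**Proof:** First omit the bounds outside $I_t$. In the variable $y=z+s$, the KKT system is (7) with the Jacobians at $z$ and with

$$
g_t=\nabla f_t(z_t)-G_tz_t,\qquad b_t=A_tz_{t-1}+B_tz_t-c_t(z).
$$

By (4), Lemma 3.1 applies. The point $w^*$ solves the same system for data $(g^*,b^*)$ determined by

$$
\begin{aligned}
g_t-g_t^*&=\nabla L_t(z_t;\lambda^*)-\mu_t^*-G_t\Delta_t=(W_t-G_t)\Delta_t+O(|\Delta|^2),\\
b_t-b_t^*&=A_t\Delta_{t-1}+B_t\Delta_t-c_t(z)=O(|\Delta|^2).
\end{aligned}
$$

The remainder bounds hold at each $\omega$, with constants depending only on $\kappa$. Hence $|w^+-w^*|\le K\mathcal A|\Delta|$, which with (3) gives the bound on $s$.

For small $\varepsilon_1$ the omitted bounds hold strictly, because the corresponding components of $z^*$ are at least $1/\kappa$. So $w^+$ is the unique KKT point of the full QP.

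Finally, $w^+$ also solves (7) with $W$ in place of $G$ and with $g_t=\nabla f_t(z_t)-W_tz_t+(G_t-W_t)s_t$. In that system the data of $w^+$ and $w^*$ differ by $((G-W)s,0)+O(|\Delta|^2)$. Lemma 3.1 and (4) give the second inequality. ■

### 3.2 Accuracy of the Hessian updates

**Assumption 3.3** *At every node, $\|G_t^{\rm in}\|\le\kappa$ and $\|G_t^{\rm in}-W_t\|_F\le\delta$, where $\delta>0$. In addition, one of the following holds.*

- (B) *Rule B is used, and $W_t\succeq\kappa^{-1}I$ and $G_t^{\rm in}\succeq\kappa^{-1}I$ at every node.*
- (P) *Rule P is used.*

For the rest of Section 3, a *constant* depends only on $\kappa$, $T$ and $\bar\delta=\max\{1,\delta\}$.

When $z^j$ and $z^{j+1}$ are within $\varepsilon_0$ of $z^*$, integrating the Hessian along the step gives

$$
|r_t^j-W_ts_t^j|\le\sigma_j|s_t^j|,\qquad\sigma_j:=5\kappa^2\big(\|z^j-z^*\|_\infty+\|w^{j+1}-w^*\|_\infty\big). \tag{9}
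$$

With the convention $0/0=0$, define the random variables

$$
\theta_j=\max_t\frac{|(G_t^j-W_t)s_t^j|}{|s_t^j|}.
$$

**Lemma 3.4** *Under Assumptions 2.1 and 3.3 there are constants $\chi,K_1\ge1$ with the following property. Suppose that $z^0,\dots,z^k$ have been computed and lie within $\varepsilon_0$ of $z^*$, and that $\sum_{j<k}\sigma_j\le\delta/K_1$. Then each $G^j$ with $j\le k$ is well defined, has blocks of norm at most $\chi$, and is $\chi^{-1}$-coercive at $z^j$. Whatever the step $s^k$ is,*

$$
\sum_{j\le k}\theta_j^2\le K_1^2\delta^2\quad\text{at every }\omega. \tag{10}
$$

*Under Rule B, no update with a nonzero step is skipped. Under Rule P, each node triggers at most $K_1\delta^2$ repairs in total.*

**Proof:** We use Frobenius potentials, as in [5, 12], and the following elementary fact. If nonnegative numbers satisfy $a_j\le D_j$ and $D_{j+1}\le(D_j^2-a_j^2)^{1/2}+\pi_j$, then

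$$
\Big(D_k^2+\sum_{j<k}a_j^2\Big)^{1/2}\le D_0+\sum_{j<k}\pi_j. \tag{11}
$$

This follows by induction from the triangle inequality in $\mathbb R^2$. Also, for a unit vector $u$ and $\Pi=I-uu^\top$,

$$
\|\Pi Y\Pi\|_F^2\le\|Y\Pi\|_F^2=\|Y\|_F^2-|Yu|^2. \tag{12}
$$

*Case (B).* Fix a node and let $X=W^{1/2}G^{-1}W^{1/2}$. Initially its spectrum lies in $[1/\zeta,\zeta]$, where $\zeta=3\kappa^3$. The identity

$$
G-W=-GW^{-1/2}(X-I)W^{1/2} \tag{13}
$$

shows that $\|X^0-I\|_F\le K\delta$.

For a nonzero step put $u=W^{1/2}s/|W^{1/2}s|$ and $y=W^{-1/2}r/|W^{1/2}s|$. By (9), $|y-u|\le\kappa\sigma_j$. Take $K_1\ge28\zeta^2\kappa\bar\delta$. Then $\kappa\sigma_j\le1/2$, so $u^\top y\ge1/2$ and the update is made. The inverse form of BFGS is

$$
X^+=(\Pi-uv^\top)X(\Pi-vu^\top)+\frac{uu^\top}{u^\top y},\qquad v=\frac{\Pi y}{u^\top y},\qquad|v|\le2\kappa\sigma_j.
$$

As long as $\|X\|\le2\zeta$, it follows that

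$$
X^+=\Pi X\Pi+uu^\top+Z,\qquad\|Z\|_F\le14\zeta\kappa\sigma_j.
$$

The spectrum of $\Pi X\Pi+uu^\top$ lies in the convex hull of $1$ and the spectrum of $X$. The bounds on $Z$ sum to at most $1/(2\zeta)$. By induction the spectrum of $X$ stays in $[1/(2\zeta),2\zeta]$, which bounds $G$ and $G^{-1}$.

Since $X^+-I=\Pi(X-I)\Pi+Z$, inequality (12) lets us apply (11) with $D_j=\|X^j-I\|_F$ and $a_j=|(X^j-I)u|$. For a zero step take $a_j=0$. As $a_k\le D_k$, we obtain $\sum_{j\le k}a_j^2\le K\delta^2$. Using (13) and summing over the $T$ nodes of a scenario gives (10).

*Case (P).* All blocks have norm at most $\beta$ throughout. In a secant step put $u=s/|s|$ and $h=(r-Ws)/|s|$. Before clipping, the new error is

$$
\Pi(G-W)\Pi+hu^\top+u(\Pi h)^\top.
$$

By (9) and (12), the secant step therefore satisfies

$$
\|G^+-W\|_F\le\big(\|G-W\|_F^2-|(G-W)u|^2\big)^{1/2}+2\sigma_j. \tag{14}
$$

To count repairs, define for each node $m$

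$$
\Phi_m=\mathbb E\Big[\sum_{t=1}^T\|G_t-W_t\|_F^2\,\Big|\,m\Big].
$$

Consider a repair triggered by $n$. By Lemma 2.3, $1\le|v|\le K$ on $n$. Therefore $\gamma/K^4\le\eta\le\gamma$. Lemma 2.3(ii), applied to $G-\gamma I$, and (4) give

$$
\mathbb E\Big[\sum_\tau v_\tau^\top G_\tau v_\tau\,\Big|\,n\Big]\le2\gamma\,\mathbb E[|v|^2\mid n],\qquad
\mathbb E\Big[\sum_\tau v_\tau^\top W_\tau v_\tau\,\Big|\,n\Big]\ge3\gamma\,\mathbb E[|v|^2\mid n].
$$

Expanding the squared norms shows that the repair lowers $\Phi_n$ by at least

$$
2\eta\gamma-\eta^2\,\mathbb E\Big[\sum_\tau|v_\tau|^4\,\Big|\,n\Big]=\eta\gamma\ge\gamma^2/K^4.
$$

It does not raise $\Phi_m$ when $m$ is an ancestor of $n$ or is disjoint from $n$. When $m$ is a proper descendant of $n$, it raises $\Phi_m^{1/2}$ by at most $\gamma K^2$. By (14), a secant step raises each $\Phi_m^{1/2}$ by at most $2\sqrt T\sigma_j$.

Let $N_n$ be the number of repairs triggered by $n$ up to any given moment. Apply (11) to $\Phi_n^{1/2}$ along all operations up to that moment. Since $\sum_j\sigma_j\le\delta$,

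$$
\frac{\gamma}{K^2}\sqrt{N_n}\le3\sqrt T\,\delta+\gamma K^2\sum_{m\text{ a proper ancestor of }n}N_m.
$$

Induction on the stage, with $\delta^2\le\bar\delta\delta$, gives $N_n\le K'\delta^2$ for a constant $K'$. Every repair loop therefore terminates, and Lemma 2.5 gives coercivity.

A given block is altered by at most $TK'\delta^2$ repairs. Each raises its error by at most $\gamma K^2$. Apply (11) to this block, using (14) for the secant steps. The right side of (11) is at most $3\delta+\gamma K^2TK'\bar\delta\delta$. Summing the squared bounds over the nodes of a scenario proves (10). ■

### 3.3 Products along a scenario tree

Inequality (10) gives no scenario-independent bound on $\sum_j\|\theta_j\|_\infty^2$, because different scenarios can have their large errors at different iterations. The next lemma shows that switching between scenarios has a cost.

We use three properties of the functions in (1). Each $\ell_T$ is nondecreasing, satisfies $1\le\ell_T(x)\le x$, and satisfies $\ell_T(bx)\le b\,\ell_T(x)$ for $b\ge1$. These properties hold for $\varphi$ and are preserved by composition.

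**Lemma 3.5** *Let $\vartheta_1,\dots,\vartheta_k\ge0$ be random variables with $\sum_j\vartheta_j^2\le1$, and let $t_1,\dots,t_k\in\{1,\dots,T\}$. Define $U_0=1$ and $U_j=\mathbb E_{t_j}[\vartheta_jU_{j-1}]$. Then*

$$
U_k\le\big(e^{2(T-1)}/\ell_T(k)\big)^{k/2}.
$$

**Proof:** Call such an expression a *word* of length $k$. We use induction on $T$. For $T=1$ the space $\Omega$ is a single point, and the claim is the arithmetic–geometric mean inequality.

Let $T\ge2$, and write $\ell=\ell_{T-1}$ and $\Lambda=e^{2(T-2)}$. Each stage-two node, with its conditional probability, is the root of a $(T-1)$-stage tree. Let $V$ be a word of length $m\ge1$ that uses a subsequence of the $\vartheta_j$ and does not use $\mathbb E_1$. The induction hypothesis gives $V\le(\Lambda/\ell(m))^{m/2}$. For any $x\ge1$ we have $\ell(x)\le\max\{1,x/m\}\,\ell(m)$ and $(x/m)^m\le e^{x/e}$. Hence

$$
V\le(\Lambda/\ell(x))^{m/2}\,e^{x/(2e)}. \tag{15}
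$$

This also holds for the empty word $V=1$.

Let $j_1<\dots<j_r$ be the indices with $t_j=1$. Since $\mathbb E_1$ returns a constant, the word factors as

$$
U_k=V_{r+1}\prod_{i=1}^r\mathbb E[\vartheta_{j_i}V_i]. \tag{16}
$$

The words $V_i$ do not use $\mathbb E_1$, and their lengths sum to $k-r$. We estimate (16) in two ways.

*First estimate.* Take $x=1+\ln k$. By Jensen's inequality, $\sum_i(\mathbb E\vartheta_{j_i})^2\le1$. Thus $\prod_i\mathbb E\vartheta_{j_i}\le r^{-r/2}$, where powers with exponent zero are read as $1$. With (15) and $\Lambda\ge1$, this gives

$$
U_k\le\Big(\frac{\Lambda}{\ell(x)}\Big)^{k/2}e^{x/(2e)}\Big(\frac{\ell(x)e^{x/e}}{r}\Big)^{r/2}.
$$

Since $\ell(x)\le x\le e^{x/e}$, we have $\ell(x)e^{x/e}\le e^x=ek$. Moreover $(ek/r)^{r/2}\le e^{k/2}$ and $x\le k$. Therefore

$$
U_k\le\big(e^2\Lambda/\ell(1+\ln k)\big)^{k/2}.
$$

*Second estimate.* Suppose that $k\ge S$, and take $x=k/S$. Fix $\omega$. Write each expectation in (16) as an average of conditional expectations over the stage-two nodes. Then $U_k(\omega)$ is an average of products in which each factor is assigned to one stage-two node. We assign $V_{r+1}(\omega)$ to the node containing $\omega$.

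The factors assigned to one node multiply to the value of a single word on its subtree. To obtain that word, concatenate them in their original order and replace each closing $\mathbb E_1$ by $\mathbb E_2$. There are at most $S$ such words, and their lengths sum to $k$. By (15),

$$
U_k\le(\Lambda/\ell(x))^{k/2}e^{Sx/(2e)}\le\big(e^2\Lambda/\ell(k/S)\big)^{k/2}.
$$

If $\varphi(k)=1+\ln k$, the first estimate is the claim. Otherwise $\varphi(k)=k/S>1$, and the second estimate is the claim. ■

### 3.4 Superlinear convergence

**Theorem 3.6** *There is a constant $C$, depending only on $\kappa$, $T$ and $\max\{1,\delta\}$, with the following property. Let Assumptions 2.1 and 3.3 hold, and let $\|z^0-z^*\|_\infty\le\delta/C$. Then Algorithm 1 is well defined, and*

$$
\|w^k-w^*\|_\infty\le\Big(\frac{C\delta}{\sqrt{\ell_T(k)}}\Big)^k\|z^0-z^*\|_\infty\qquad\text{for all }k\ge1. \tag{17}
$$

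*Moreover, on each fixed tree,*

$$
\|(G^k-W)s^k\|_\infty=o(\|s^k\|_\infty)\quad\text{and}\quad\|w^{k+1}-w^*\|_\infty=o(\|z^k-z^*\|_\infty).
$$

**Proof:** Take $\chi$ and $K_1$ from Lemma 3.4, and then $\varepsilon_1$ from Lemma 3.2. Write $\Delta^j=z^j-z^*$, $\rho=\|\Delta^0\|_\infty$ and $u_j=\mathcal A|\Delta^j|$. Suppose that $z^0,\dots,z^k$ have been computed and that

$$
\sum_{j\le k}\|\Delta^j\|_\infty\le\min\{\varepsilon_1,\delta\},\qquad\sum_{j<k}\sigma_j\le\delta/K_1. \tag{18}
$$

By Lemmas 3.4 and 3.2, $G^k$ and $w^{k+1}$ are well defined, and (8) holds at iterations $0,\dots,k$.

Put $\vartheta_j=\theta_j+\|\Delta^j\|_\infty$. We have $|(G^j-W)s^j|\le\theta_j|s^j|\le K\theta_ju_j$ and $|\Delta^j|^2\le\|\Delta^j\|_\infty u_j$. Insert these bounds in (8), apply $\mathcal A$, and use (3). For a constant $K_2$ we obtain

$$
\max\big\{|w^{j+1}-w^*|,\ u_{j+1}\big\}\le K_2\,\mathcal A(\vartheta_ju_j)\qquad(j\le k). \tag{19}
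$$

By (10) and (18), $\sum_{j\le k}\vartheta_j^2\le(K_1+1)^2\delta^2$. Also $u_0\le T\rho$. Iterate (19) and expand each $\mathcal A$ as $\sum_t\mathbb E_t$. This produces $T^{k+1}$ words of length $k+1$. After rescaling the $\vartheta_j$, Lemma 3.5 gives

$$
\|w^{k+1}-w^*\|_\infty\le\Big(\frac{C_1\delta}{\sqrt{\ell_T(k+1)}}\Big)^{k+1}\rho,\qquad C_1=T^2e^{T-1}K_2(K_1+1). \tag{20}
$$

It remains to maintain (18). Let $\underline\ell_T$ be the $(T-1)$-fold iterate of $x\mapsto1+\ln x$. It does not depend on $S$, it tends to infinity, and it is at most $\ell_T$. Hence

$$
\Gamma=1+\sum_{j\ge1}\Big(C_1\bar\delta\big/\sqrt{\underline\ell_T(j)}\Big)^j
$$

is a finite constant. If the bound (20) holds for $w^1,\dots,w^k$, the two sums in (18) are at most $\Gamma\rho$ and $10\kappa^2\Gamma\rho$. Choose

$$
C=\max\{C_1,\ \Gamma\bar\delta/\varepsilon_1,\ 10\kappa^2\Gamma K_1\}.
$$

Then $\rho\le\delta/C$ implies (18). Induction on $k$ proves (17).

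Finally, (10) gives $\theta_k\to0$ at every $\omega$. Since $\Omega$ is finite, $\|\theta_k\|_\infty\to0$, and hence $\|\vartheta_k\|_\infty\to0$. The last two assertions follow from the definition of $\theta_k$ and from (19). ■

**Remark 3.7** The hypotheses can be varied in three ways.

1. *Convergent runs.* Suppose that the blocks $W_t$ are positive definite. Consider a run with Rule B that converges to $z^*$ and eventually takes unit steps. If $G^k$ and $(G^k)^{-1}$ are bounded along a subsequence, then under Assumption 2.1 the theorem applies from a sufficiently late index of that subsequence.

2. *The constraint qualification of [14].* For one fixed problem, Assumption 2.1(b) can be replaced by linear independence of all active constraint gradients of (MSNLP), together with full row rank of each $B_t^*$. The constants then depend on the problem. To see this, enlarge $\kappa$ until $I_t$ is the active set. The appended rows are used only in Lemma 3.1. There the maps $w^J$ remain uniformly bounded near $z^*$, by the first estimate in the proof of Lemma 2.3 applied to the whole system. It then suffices to note that $\|q\|_\infty\le\mathcal A|q|/\min_\omega\mathbb P(\omega)$.

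3. *Curvature along active bounds.* Suppose that the inequality in Assumption 2.1(c) holds only for null-space vectors that vanish on a known adapted set $J$ of active bounds. When $J$ is the set of bounds with positive multipliers, this is the strong second-order condition. Given $v$ in the null space, (b) yields, stage by stage, a null-space vector $u$ with $u_J=v_J$ and $|u|\le K|v_J|$. Applying the condition to $v-u$ and using Young's inequality gives
$$
\mathbb E\sum_tv_t^\top W_tv_t\ge(4\kappa)^{-1}\mathbb E|v|^2-K'\,\mathbb E|v_J|^2,\qquad K'=K'(\kappa,T).
$$
Add $\frac{K'}2\sum_{i\in J_t}(z_t)_i^2$ to $f_t$. The point $w^*$ remains a KKT point, and Assumption 2.1 holds with a larger constant depending only on $\kappa$ and $T$. Theorem 3.6 applies to the modified problem.

## 4 A lower bound for first-order methods

A *first-order method* is given the tree, the constraints and $z^0$. In each round it chooses one point at every node, and it receives the value and gradient of that node's objective at the chosen point. Between rounds it may perform any deterministic computation. Algorithm 1 with $G^{\rm in}=I$ is such a method under either rule, and it computes $z^k$ in $k$ rounds.

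The proof below uses a chain of hidden directions and a resisting oracle, in the manner of Nemirovsky and Yudin [16]. The new element is the placement of the chain on the tree.

**Theorem 4.1** *For each $T$ there is a constant $C_T'$ with the following property. Let $S,k\ge1$ be integers, and let $0<\delta\le1/2$ and $\rho>0$. There are a $T$-stage tree with at most $S$ children per node and at most $k$ equally likely scenarios, linear constraints with $O(T^3k^2)$ variables per node, and a point $z^0$, for which the following holds.*

*For every first-order method there are convex quadratic objectives such that:*

- (i) *Assumption 2.1 holds with $\kappa=2$, and $W_t\succeq\frac12I$ and $\|I-W_t\|_F\le\delta$ at every node;*
- (ii) *$0<\|z^0-z^*\|_\infty\le\rho$;*
- (iii) *the output $\hat z$ after $k$ rounds satisfies*
$$
\|\hat z-z^*\|_\infty\ge\Big(\frac{\delta}{C_T'\sqrt{\ell_T(k)}}\Big)^k\|z^0-z^*\|_\infty .
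$$

**Proof:** *The tree.* Set $k_1=k$ and $k_{t+1}=\lceil\varphi(k_t)\rceil\le k_t$. We label nodes by intervals of integers, and the root is $\{1,\dots,k\}$. The children of a stage-$t$ node are obtained by cutting it into consecutive intervals of length $k_{t+1}$, the last possibly shorter. Since $k_t/k_{t+1}\le S$, there are at most $S$ children. Give each leaf the same probability $p$. From $k_{t+1}\le2\varphi(k_t)$ and $\varphi(bx)\le b\varphi(x)$ we get

$$
k_T\le2^{T-1}\ell_T(k). \tag{21}
$$

For $1\le i<k$, let $n_i$ be the deepest node containing both $i$ and $i+1$. Let $n_0$ be the root and $n_k$ the leaf containing $k$. Both $n_{i-1}$ and $n_i$ lie on the path to the leaf containing $i$.

Write $\#n$ for the number of leaves in the subtree of $n$. For $t<T$, at most $k/k_{t+1}$ of the indices $i\ge1$ have $n_i$ at stage $t$, because each such $i$ ends a full interval of length $k_{t+1}$. For these indices, $\ln\#n_i\le\ln k_t\le k_{t+1}$. At stage $T$ we have $\#n_i=1$. Therefore

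$$
\prod_{i=1}^k\#n_i\le e^{(T-1)k}. \tag{22}
$$

*The problem.* Let $N=(k+1)(T^2k+1)$. Write $z_t=\mathbf 1+y_t\in\mathbb R^{tN}$, and let $z^0=\mathbf 1$. The equality constraints require the first $(t-1)N$ entries of $y_t$ to equal $y_{t-1}$. Each node $n$ thus contributes one free block $x_n\in\mathbb R^N$, and $y_t$ lists these blocks along the path from the root.

Let $v_0,\dots,v_k\in\mathbb R^N$ be orthonormal vectors, to be chosen later. Let $\bar v_i\in\mathbb R^{TN}$ have $v_i$ in the block given by the stage of $n_i$, and zeros elsewhere. Put $\alpha=\delta/\sqrt{2k_T}$. For each leaf $\omega$ define

$$
Y_\omega=\alpha\sum_{i\in\omega}\big(\bar v_{i-1}\bar v_i^\top+\bar v_i\bar v_{i-1}^\top\big),\qquad\text{so that}\quad\|Y_\omega\|_F\le\delta.
$$

Every node has the cost $\frac12|y_t|^2$. Add $-\varepsilon v_0^\top y_1$ at the root and $-\frac12y_T^\top Y_\omega y_T$ at the leaf $\omega$.

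By Lemma 3.1 with empty index sets, the solution without bounds satisfies $\|(y^*,\lambda^*)\|_\infty\le K\varepsilon$, where $K\ge1$ depends only on $T$. Fix $\varepsilon=\min\{\rho,1/2\}/K$. The bounds are then inactive, (i) holds, and $\|z^0-z^*\|_\infty\le K\varepsilon\le\rho$.

*The solution.* Put $\xi_i=v_i^\top x_{n_i}$, and let $t(n)$ be the stage of $n$. On the feasible set the objective is

$$
\tfrac12\sum_n\mathbb P(n)\big(T-t(n)+1\big)|x_n|^2-\alpha p\sum_{i=1}^k\xi_{i-1}\xi_i-\varepsilon\xi_0.
$$

The $\xi_i$ are distinct coordinates in an orthonormal basis. Replacing them by their absolute values cannot increase the objective. The unique minimizer therefore has all $\xi_i\ge0$.

Since $\mathbb P(n_i)=p\,\#n_i$, stationarity gives $T\xi_0\ge\varepsilon$ and $T\,\#n_i\,\xi_i\ge\alpha\xi_{i-1}$. In particular $z^*\ne z^0$, which completes (ii). By (21) and (22),

$$
\xi_k\ge\frac\varepsilon T\Big(\frac{\alpha}{Te^{T-1}}\Big)^k\ge\Big(\frac{\delta}{C_T'\sqrt{\ell_T(k)}}\Big)^k\|z^0-z^*\|_\infty,\qquad C_T'=KT^2\,2^{T/2}e^{T-1}. \tag{23}
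$$

*The oracle.* Express all queries in the variables $y$, and split them into blocks in $\mathbb R^N$. After seeing the queries of round $j$, choose $v_{j-1}$ orthogonal to the earlier $v_i$ and to every block queried so far. After seeing the output, choose $v_k$ in the same way, and also orthogonal to every block of $\hat z-\mathbf 1$. There are at most $Tk$ nodes, so each choice is subject to at most $(k+1)T^2k+k<N$ linear conditions.

Every query block of round $j$ is then orthogonal to $v_i$ for all $i\ge j-1$. The values and gradients of that round thus depend only on $v_0,\dots,v_{j-1}$. They can be returned before the later vectors are chosen, and they agree with the final instance.

The output has zero component along $v_k$ at the node $n_k$. Hence $\|\hat z-z^*\|_\infty\ge\xi_k$, and (23) gives (iii). ■

For small $\rho$, these instances satisfy the hypotheses of Theorem 3.6 under both rules, with $G^{\rm in}=I$. The two theorems therefore match for all $T$, $S$, $k$ and $\delta\le1/2$, up to a factor per iteration that depends only on $T$. In particular, for $T\ge2$, no bound of the form $(C/k^a)^k$ with $a>0$ holds uniformly over scenario trees and dimensions.

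## 5 Summary and future directions

Under Assumptions 2.1 and 3.3, block quasi-Newton SQP converges locally at a superlinear rate that does not deteriorate as scenarios are added. The original block BFGS update achieves this rate when the Hessian blocks are positive definite, and it can converge only linearly when they are not. Rule P covers indefinite blocks and keeps the QPs suitable for decomposition. Among dimension-free bounds for deterministic first-order methods, the rate is optimal up to the constant.

Three questions remain. Our analysis assumes unit steps and exact QP solutions, and we have not shown that a linesearch or inexact cuts preserve the uniform rate. The lower bound lets the dimension grow with $k$, so it does not determine the worst-case rate for blocks of fixed size. Finally, we have made no attempt to optimize the dependence of the constants on $T$.
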